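\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Definition}{\textbf{Definition}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Bx}{\mathrm{Box}}

\begin{document}
\title{The Download Cost of Distributed Attribute-based Private Access Control up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed attribute-based private access control (DAPAC), a user has $N$ attributes, each with $K$ possible values, and each attribute is verified by one of $N$ non-colluding servers. A server answers a single query, using only the messages that match the attribute it verified and common randomness independent of the messages. A user who follows the protocol must obtain the message indexed by his attributes and nothing else, and no server may learn about the attributes verified by the others. Jafarpisheh, Mirmohseni, and Maddah-Ali showed that the capacity $C$ is at least $\frac{1}{2K}$.

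We achieve the rate $\frac{1}{2K-1}$ for all $N,K\geq2$, and we prove converse bounds that cover nonlinear schemes. For every $N\geq3$, the optimal download per message bit satisfies $2K-6\leq 1/C\leq 2K-1$. Moreover, $1/C=2K-1-o(1)$ when $N\to\infty$ and $N^4\log K/K\to0$, so the constant in the new rate is the best one that is valid for all $N$ and $K$. For $N=2$ we show that $C=\frac{1}{K+1}$. Our scheme also lowers the common randomness from $K^2$ to $2K-2$ message lengths, while for $N\geq3$ every scheme needs at least $2K-8$.
\end{abstract}

\section{Introduction}
Access to a record often depends on several facts about the person who requests it, such as an employer, a place of residence, and a medical status. An authority that checks all of these facts obtains a detailed profile of that person. It is safer to let a different authority check each fact, and to release the record through their joint response.

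Jafarpisheh, Mirmohseni, and Maddah-Ali~\cite{dapac} formulated this task information theoretically and named it distributed attribute-based private access control (DAPAC). With $N$ attributes of $K$ values each, their scheme downloads $2K$ bits per bit of the desired message. They left open whether this cost can be lowered, and they gave no converse. In this paper we lower the cost, and we show that at most a constant number of further bits per message bit can be saved when $N\geq3$.

\textbf{\textit{Related Works}:} The closest work is~\cite{dapac}. Its scheme runs, for every pair of servers, a masked version of the two-server private information retrieval (PIR) scheme of~\cite{chor}. Meel and Ulukus~\cite{het1,het2} obtained the rates $\frac1{K+1}$ and $\frac{D+1}{2KD}$ in a heterogeneous model with $D$ sensitive attributes. Both of their schemes use an additional central server that may answer with every candidate message, so they do not apply to DAPAC. To our knowledge, $\frac1{2K}$ has remained the best rate for the original model, and no converse for it has been published.

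DAPAC is also related to PIR~\cite{chor,sunjafar}, to symmetric PIR~\cite{gertner,spir}, and to their versions with graph-based storage~\cite{raviv,sadeh,graphspir}. The nearest of these is local PIR~\cite{local}, where the request is hidden only from the servers that store the desired message. There are two differences from local PIR on graphs:

(i) A message can be usable by any subset of the $N$ servers, and this subset depends on the attributes of the user.

(ii) The undesired messages must remain secret.

\textbf{\textit{Our Contribution}:} We first give a scheme of rate $\frac1{2K-1}$. It retains the pairwise interference cancellation of~\cite{dapac}, but only between neighbors on a cycle of servers. Each server forms a single $K\times K$ table, whose row sums serve one neighbor and whose column sums serve the other. The two lists have the same total, so one sum need not be sent. Reusing the table would ordinarily make the equations of the user linearly dependent. We avoid this by changing the weight on one edge of the cycle, which is possible because the desired message is the only one present around the whole cycle. We then construct masks that preserve the equality of the two totals.

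Next, we show that for $N\geq3$ every scheme downloads at least $2K-6$ bits per message bit, and at least $2K-1-o(1)$ when $N$ grows and $K$ grows sufficiently faster. We also find the capacity for $N=2$, and we determine the least common randomness for $N\geq3$ to within six message lengths. The exact capacity for fixed $N\geq3$ and $K$ remains open.

Several ingredients are borrowed. The invertibility of the incidence matrix of a cycle with one altered weight is classical, and it appears in PIR in~\cite{raviv}. The converse starts by revealing the contents of the servers one at a time and averaging over symmetries, as is standard in graph-based PIR (see, e.g.,~\cite{sadeh}). The recursion in Step~3 of Section~\ref{pf3} is modeled on the two-server converse of~\cite{sunjafar}. The main new step of the converse is Lemma~\ref{lem2}, which limits the gain from messages shared by three or more servers, uniformly in $N$.

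Section~\ref{model} recalls the model, and Section~\ref{results} states the results. The scheme is described in Section~\ref{scheme}, and all proofs are in Section~\ref{proofs}.

\section{System Model}\label{model}
We use the model of~\cite{dapac}, with $N,K\geq2$, and identify each attribute alphabet with $[K]=\{1,\ldots,K\}$. The database $\cW=\{W^{\bu}:\bu\in[K]^N\}$ consists of independent uniform messages, each of entropy $L$. For $T\subseteq[K]^N$, let $W^T=\{W^{\bu}:\bu\in T\}$. The servers share the randomness $\cC$. The variable $\cP$ collects all private random choices of the user. The variables $\cW$, $\cC$, and $\cP$ are mutually independent, and independent of the attributes.

A user with attribute vector $\bv\in[K]^N$ proves to Server~$n$ that his $n$-th attribute is $v_n$, and sends it a query $Q_n^{\bv}$, which is a function of $(\bv,\cP)$. The answer $A_n^{\bv}$ is a fixed function of
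\begin{equation}\label{answer}
v_n,\qquad Q_n^{\bv},\qquad \{W^{\bu}:u_n=v_n\},\qquad \cC .
\end{equation}
Write $\cA^{\bv}=(A_1^{\bv},\ldots,A_N^{\bv})$. The following constraints must hold for every $\bv$.

\textbf{Access control}: The user decodes his message and learns nothing about the rest:
\begin{align}
[Correctness]\quad &H(W^{\bv}\mid\cA^{\bv},\cP)=0,\label{correct}\\
[Data\ Secrecy]\quad &I(\cW\setminus W^{\bv};\cA^{\bv},\cP\mid W^{\bv})=0.\label{secret}
\end{align}

\textbf{Privacy}: For each $n\in[N]$,
\begin{equation}\label{private}
[Privacy]\quad Q_n^{\bv}\text{ and }Q_n^{\bv'}\text{ have the same distribution whenever }v_n=v'_n.
\end{equation}
For any prior of full support on the attributes, \eqref{private} is equivalent to the entropy form of privacy in~\cite{dapac}.

Constraint~\eqref{secret} concerns a user who follows the protocol. The notation of~\cite{dapac} also allows queries aimed at different messages at different servers, but secrecy is proved there for the user in~\eqref{secret}, and~\cite{het2} defines it in the same way. Remark~\ref{cheat} gives our guarantee for a user who deviates.

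The download cost is $D=\max_{\bv}\sum_nH(A_n^{\bv})$, and the rate is $R=L/D$. The download complexity $DC$ is the number of downloaded equations.

\begin{Definition}
The capacity $C$ of the $(N,K)$ DAPAC system is the supremum of the rates of all schemes, with any message length, that satisfy \eqref{correct}, \eqref{secret}, and \eqref{private}.
\end{Definition}

\section{Main Results}\label{results}
The first theorem improves the rate of~\cite[Theorem~1]{dapac}. The next two bound the capacity from above, and the last one concerns the common randomness.

\begin{Theorem}\label{th1}
For all $N,K\geq2$,
\begin{equation}
C\geq\frac1{2K-1}.
\end{equation}
This rate is achievable with $DC\leq N(2K-1)$ and $H(\cC)\leq(2K-2)L$.
\end{Theorem}
\begin{IEEEproof}
The scheme is given in Section~\ref{scheme} and analyzed in Section~\ref{pf1}.
\end{IEEEproof}

\begin{Remark}
The comparison with~\cite{dapac} is as follows.

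(i) The rate is strictly larger for all $N$ and $K$. For binary attributes it rises from $\frac14$ to $\frac13$.

(ii) The download complexity falls from $O(KN^2)$ to $O(KN)$. For $N\geq3$, a message has $N$ chunks instead of $\binom N2$, over any field with at least three elements.

(iii) The common randomness falls from $K^2L$ to at most $(2K-2)L$.
\end{Remark}

\begin{Theorem}\label{th2}
Let $K\geq2$.

(i) If $N\geq3$, then $1/C\geq\max\{K,\,2K-6\}$.

(ii) If $N=3$, then $1/C\geq\frac{2K^2}{K+1}=2K-2+\frac2{K+1}$.

(iii) If $N=2$, then $C=\frac1{K+1}$.
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{pf2}.
\end{IEEEproof}

\begin{Theorem}\label{th3}
There is an absolute constant $\kappa$ such that, for all $N\geq3$ and $K\geq2$,
\begin{equation}
2K-1-\frac3{N-1}-\kappa\,\frac{N^4\log K}{K}\;\leq\;\frac1C\;\leq\;2K-1.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Section~\ref{pf3}.
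\end{IEEEproof}

\begin{Remark}
Given $\epsilon>0$, fix $N\geq3$ with $\frac3{N-1}<\epsilon$. Theorem~\ref{th3} shows that the rate $\frac1{2K-1-\epsilon}$ is not achievable for large $K$. So the constant $1$ in Theorem~\ref{th1} cannot be increased. Also, by Theorems~\ref{th1} and~\ref{th2}, for large $K$ a third attribute nearly doubles the optimal download, while any number of further attributes changes it by at most $5L$.
\end{Remark}

The bound $H(\cC)\geq K^2L$ of~\cite[Theorem~2]{dapac} is specific to the scheme of that paper. The next bound, proved in Section~\ref{pf4}, holds for every scheme.

\begin{Theorem}\label{th4}
For $N\geq3$ and $K\geq2$, every DAPAC scheme, whatever its rate, satisfies
\begin{equation}
H(\cC)\geq\max\{K-1,\,2K-8\}\,L.
\end{equation}
\end{Theorem}

\section{Achievable Algorithm}\label{scheme}
We begin with a small case and then give the general algorithms.

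\textit{\textbf{Motivating Example:}} Let $(N,K)=(3,2)$, and let each message consist of three symbols of $\F_3$. Suppose that $\bv=111$. For every message that a server may use, the query specifies one chunk and one sign. Table~\ref{tab1} names the resulting signed chunks. The user arranges that $t_1,t_2,t_3$ come from three different chunks of $W^{111}$. Servers 1 and 2 use the same signed chunk $a$ of $W^{112}$, and Servers 2 and 3 use the same signed chunk $b$ of $W^{211}$. Servers 3 and 1 use one chunk of $W^{121}$ with \emph{opposite} signs. Subject to these rules the choices are uniform, so each server sees four independent uniform pairs of an index and a sign.

\begin{table}[htb]
\centering
\caption{Signed chunks in the example}\label{tab1}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
 & $W^{111}$ & $W^{112}$ & $W^{211}$ & $W^{121}$ & $W^{122}$ & $W^{212}$ & $W^{221}$\\\hline
Server 1 & $t_1$ & $a$ & & $-e$ & $p_1$ & & \\
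Server 2 & $t_2$ & $a$ & $b$ & & & $p_2$ & \\
Server 3 & $t_3$ & & $b$ & $e$ & & & $p_3$\\\hline
\end{tabular}
\end{table}

Each server places its four values in a $2\times2$ table, indexed by the two attributes it does not know. It sends both row sums and the first column sum, with masks, as in Table~\ref{tab2}. A user who needs the second column sum obtains it by subtraction.

\begin{table}[htb]
\centering
\caption{Answers in the example}\label{tab2}
\begin{tabular}{|c|c|c|c|}\hline
 & Server 1 & Server 2 & Server 3\\\hline
Row 1 & $t_1+a+r_1$ & $t_2+b+r_2$ & $t_3+e+r_3$\\
Row 2 & $-e+p_1+r_4$ & $a+p_2+r_5$ & $b+p_3+r_6$\\
Column 1 & $t_1-e-r_3$ & $t_2+a+r_1$ & $t_3+b+r_2$\\\hline
\end{tabular}
\end{table}

The user computes $t_1-t_2$, $t_2-t_3$, and $t_3+t_1$, which determine $W^{111}$. Without the opposite signs, the third value would be $t_3-t_1$ and would add nothing. The masks $r_1,\ldots,r_6$ are independent and uniform, so nothing else is revealed. The algorithms below show how the servers produce such masks without knowing $\bv$. The rate is $\frac39=\frac1{2K-1}$.

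For the general scheme, let $N\geq3$ and take server and chunk indices modulo $N$. Let $\F$ be a field with $q\geq3$ elements, and write $W^{\bu}=(W^{\bu}_1,\ldots,W^{\bu}_N)\in\F^N$. With $q=4$, a message has $2N$ bits.

\begin{Definition}
Fix $\lambda\in\F\setminus\{0,1\}$. The \emph{edge weights} are $\lambda_1=\cdots=\lambda_{N-1}=1$ and $\lambda_N=\lambda$. The \emph{mask weights} are nonzero elements $c_1,\ldots,c_K$ of $\F$ with $\sum_kc_k=0$.
\end{Definition}

Mask weights exist: use pairs $(1,-1)$, together with one triple $(1,-\lambda,\lambda-1)$ if $K$ is odd.

\begin{Definition}
The \emph{answer space} is the $(2K-1)$-dimensional space
\begin{equation}
\cH=\Big\{(x,y)\in\F^K\times\F^K:\ \sum_kx(k)=\sum_ky(k)\Big\}.
\end{equation}
\end{Definition}

Algorithm~\ref{alg1} generates the common randomness. Algorithms~\ref{alg2} and~\ref{alg3} are run by the user and by the servers, respectively.

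\begin{algorithm}[htb]
\caption{Initialization}\label{alg1}
\begin{algorithmic}[1]
\STATE For each $n\in[N]$ independently, draw $(\xi_n,\eta_n)$ uniformly from $\{(x,y)\in\cH:x(1)=0\}$.
\STATE Set $\cC=((\xi_n,\eta_n))_{n\in[N]}$.
\STATE For $n\in[N]$ and $j,k\in[K]$, define $s_n(j,k)=c_j\,\xi_n(k)+\lambda_nc_k\,\eta_{n+1}(j)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{User with attribute vector $\bv$}\label{alg2}
\begin{algorithmic}[1]
\FOR{each $\bu\in[K]^N$, with all draws independent}
\STATE Draw $i$ uniformly from $[N]$.
\IF{$\bu=\bv$}
\STATE For each $n$, set $i_n(\bu)=i+n$ and draw $\gamma_n(\bu)$ uniformly from $\F\setminus\{0\}$.
\ELSE
\STATE Let $m$ be the least index with $u_m\neq v_m$. Set $i_n(\bu)=i$ for all $n\neq m$.
\STATE Draw $\gamma_{m+1}(\bu)$ uniformly from $\F\setminus\{0\}$.
\STATE For $n=m+1,\ldots,m+N-2$, set $\gamma_{n+1}(\bu)=\gamma_n(\bu)/\lambda_n$.
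\ENDIF
\ENDFOR
\STATE Send $Q_n^{\bv}=\big((i_n(\bu),\gamma_n(\bu)):u_n=v_n\big)$ to Server $n$, for each $n$.
\STATE Recover $W^{\bv}$ from the answers by solving \eqref{decode}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Server $n$}\label{alg3}
\begin{algorithmic}[1]
\STATE Verify $v_n$. For each $\bu$ with $u_n=v_n$, set $w_n^{\bu}=\gamma_n(\bu)W^{\bu}_{i_n(\bu)}$.
\FOR{$k\in[K]$}
\STATE $X_n(k)=\sum_{\bu:\,u_n=v_n,\,u_{n+1}=k}w_n^{\bu}\;+\;s_n(v_n,k)$.
\STATE $Y_n(k)=\sum_{\bu:\,u_n=v_n,\,u_{n-1}=k}w_n^{\bu}\;+\;\lambda_{n-1}^{-1}s_{n-1}(k,v_n)$.
\ENDFOR
\STATE Send $A_n^{\bv}=(X_n(1),\ldots,X_n(K),Y_n(1),\ldots,Y_n(K-1))$.
\end{algorithmic}
\end{algorithm}

For $N=2$, a standard one-time pad construction suffices, and it needs no queries. The servers share $K$ independent uniform pads $r_1,\ldots,r_K$, each as long as a message. Server~1 sends $W^{(v_1,k)}+r_k$ for all $k\in[K]$, and Server~2 sends $r_{v_2}$.

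\section{Proofs}\label{proofs}
\subsection{Proof of Theorem \ref{th1}}\label{pf1}
For $N=2$, the user removes the pad from $W^{\bv}$, and the other $K-1$ pads remain independent and uniform. Privacy is immediate. The rate is $\frac1{K+1}\geq\frac1{2K-1}$, with $DC=K+1$ and $H(\cC)=KL\leq(2K-2)L$.

Now let $N\geq3$. A message has $N$ symbols, each server sends $2K-1$ symbols, and $\cC$ is uniform on a space of dimension $N(2K-2)$. This gives the stated rate, download complexity, and randomness. It remains to check the constraints.

1) \textbf{Access Control:} We first show that $(X_n,Y_n)\in\cH$. The message terms of $X_n$ and those of $Y_n$ both add up to $\sum_{\bu:u_n=v_n}w_n^{\bu}$. Since $\sum_kc_k=0$ and $(\xi_n,\eta_n)\in\cH$, the masks satisfy
\begin{equation}\label{masksum}
\sum_ks_n(v_n,k)=c_{v_n}\sum_k\xi_n(k)=c_{v_n}\sum_k\eta_n(k)=\sum_k\lambda_{n-1}^{-1}s_{n-1}(k,v_n).
\end{equation}
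So the user can compute $Y_n(K)$, and we may identify $\cA^{\bv}$ with a point of $\cH^N$. Define the linear map $\Lambda_{\bv}:\cH^N\to\F^N$ by
\[
\Lambda_{\bv}\big((x_n,y_n)_{n\in[N]}\big)=\big(x_n(v_{n+1})-\lambda_ny_{n+1}(v_n)\big)_{n\in[N]}.
\]

\textbf{Correctness:} Both $X_n(v_{n+1})$ and $\lambda_nY_{n+1}(v_n)$ have the mask $s_n(v_n,v_{n+1})$. Both involve exactly the messages $W^{\bu}$ with $u_n=v_n$ and $u_{n+1}=v_{n+1}$. For such a $\bu\neq\bv$, the index $m$ of Algorithm~\ref{alg2} is neither $n$ nor $n+1$, so $w_n^{\bu}=\lambda_nw_{n+1}^{\bu}$. With $t_n=w_n^{\bv}$, we obtain
\begin{equation}\label{decode}
\Lambda_{\bv}(\cA^{\bv})=(t_1-t_2,\ \ldots,\ t_{N-1}-t_N,\ t_N-\lambda t_1).
\end{equation}
The right side vanishes only if $t_1=\cdots=t_N=\lambda t_1$, which forces all $t_n=0$. Hence the linear system \eqref{decode} determines $t_1,\ldots,t_N$. These are known nonzero multiples of the $N$ different chunks of $W^{\bv}$, so \eqref{correct} holds.

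\textbf{Data Secrecy:} The map $\Lambda_{\bv}$ is onto: take $y_n=0$, and let $x_n$ be a zero-sum vector with a prescribed entry at $v_{n+1}$. Its kernel therefore has dimension $N(2K-2)$. By \eqref{masksum} and the cancellation above, the vector of all masks lies in this kernel.

The linear map from $\cC$ to the vector of masks is injective. Indeed, suppose that all masks vanish. Since $\xi_n(1)=0$, the equation $s_n(v_n,1)=0$ gives $\eta_{n+1}(v_n)=0$. The equations $s_n(v_n,k)=0$ then give $\xi_n=0$, and the equations $s_n(j,v_{n+1})=0$ give $\eta_{n+1}=0$.

The dimensions agree, so the vector of masks is uniform on $\ker\Lambda_{\bv}$. Given $(\cW,\cP)$, the answers are thus uniform on the coset of $\ker\Lambda_{\bv}$ specified by \eqref{decode}. This coset depends only on $(W^{\bv},\cP)$, which proves \eqref{secret}.

2) \textbf{Privacy:} In both branches of Algorithm~\ref{alg2}, each pair $(i_n(\bu),\gamma_n(\bu))$ sent to Server~$n$ is uniform on $[N]\times(\F\setminus\{0\})$. Pairs for different $\bu$ are independent. So the distribution of $Q_n^{\bv}$ depends only on $v_n$, and the proof is complete.

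\begin{Remark}\label{cheat}
The masks do not depend on the queries. Suppose that a user sends, in one round, arbitrary indices and coefficients chosen independently of $(\cW,\cC)$. The answers are still uniform on a coset of $\ker\Lambda_{\bv}$, and there are $q^N$ cosets. So he learns at most $L$ bits about $\cW$. In particular, if he can decode $W^{\bv}$, he learns nothing more.
\end{Remark}

\subsection{Proof of Theorem \ref{th2}}\label{pf2}
Fix any scheme, and put $d=N-1$ and $\ell=L/N$. For a set function $f$, write $f(S\mid S')=f(S\cup S')-f(S')$. If $f$ is monotone and submodular, this quantity is nondecreasing in $S$ and nonincreasing in $S'$. By a \emph{symmetry} of a grid $[K]^d$ or $[K]^N$ we mean a permutation of the coordinates, combined with a separate permutation of the symbols in each coordinate.

Given $\bv\in[K]^N$ and $T\subseteq[K]^N$, let
\[
T^{(n)}=\{\bu\in T\setminus\{\bv\}:u_m\neq v_m\text{ for all }m<n\}.
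\]
Let $\pi_nT\subseteq[K]^d$ be obtained from $\{\bu\in T:u_n=v_n\}$ by deleting coordinate $n$.

\begin{Lemma}\label{lem1}
There is a monotone submodular function $f$ on the subsets of $[K]^d$, invariant under symmetries and with $f(\emptyset)=0$, such that
\begin{equation}\label{order}
L\leq\sum_{n=1}^N\big[f(\pi_nT)-f(\pi_nT^{(n)})\big]\qquad\text{whenever }\bv\in T\subseteq[K]^N.
\end{equation}
Moreover, with $F(k)=f([k]^d)$ and $F(0)=0$,
\begin{equation}\label{costs}
D\geq NF(K),\qquad H(\cC)\geq NF(K-1).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
For any $\bv$ with $v_n=k$, put $h_{n,k}(T)=H(A_n^{\bv}\mid\cP,\cC,W^{T^c})$. Since $\cP$ is independent of $(\cW,\cC)$ and enters $A_n^{\bv}$ only through the query, we may replace $\cP$ by $Q_n^{\bv}$ here. By \eqref{private}, the value does not depend on the choice of $\bv$. By \eqref{answer}, it depends on $T$ only through its intersection with the slice $\{\bu:u_n=k\}$. The function $h_{n,k}$ is monotone and vanishes at $\emptyset$. It is submodular because
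\[
h_{n,k}(T)=H(A_n^{\bv},W^{T^c}\mid\cP,\cC)-|T^c|L.
\]

Let $\bv\in T$ and $Z=(\cP,\cC,W^{T^c})$. Correctness gives
\[
L=H(\cA^{\bv}\mid Z)-H(\cA^{\bv}\mid Z,W^{\bv}).
\]
The first entropy is at most $\sum_nh_{n,v_n}(T)$. Expand the second by the chain rule. In its $n$-th term, condition also on all $W^{\bu}$ with $u_m=v_m$ for some $m<n$. Together with $Z$, these messages determine the earlier answers, so
\begin{equation}\label{chain}
H(\cA^{\bv}\mid Z,W^{\bv})\geq\sum_nh_{n,v_n}(T^{(n)}).
\end{equation}
Hence $L\leq\sum_n[h_{n,v_n}(T)-h_{n,v_n}(T^{(n)})]$. The same argument applies to any ordering of the servers.

Let $\sigma$ be a uniformly random symmetry of $[K]^N$, and let $\sigma(n,k)$ be the index of the image of the slice $\{u_n=k\}$. Define
\[
f(U)=\mathbb{E}\big[h_{\sigma(1,1)}(\sigma(\{1\}\times U))\big].
\]
This function is monotone and submodular. Composing $\sigma$ with a fixed symmetry does not change its distribution. So $f$ is invariant, and $\mathbb{E}[h_{\sigma(n,v_n)}(\sigma T)]=f(\pi_nT)$ for every $T$. Apply the inequality of the previous paragraph to $\sigma\bv$ and $\sigma T$, with the ordering of the servers induced by $\sigma$. Taking expectations gives \eqref{order}.

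Averaging $D\geq\sum_nh_{n,v_n}([K]^N)$ in the same way gives $D\geq NF(K)$. Finally, \eqref{answer} and \eqref{secret} give
\[
H(\cC)\geq H(\cA^{\bv}\mid\cP,\cW)=H(\cA^{\bv}\mid\cP,W^{\bv})\geq H(\cA^{\bv}\mid\cP,\cC,W^{\bv}).
\]
Apply \eqref{chain} with $T=[K]^N$ and average. Each $\pi_nT^{(n)}$ contains $\prod_{m\neq n}([K]\setminus\{v_m\})$, whose $f$-value is $F(K-1)$. This proves \eqref{costs}.
\end{IEEEproof}

Our aim is to bound the deficit
\[
E(k)=2k\ell-F(k),
\]
since \eqref{costs} gives $D/L\geq2K-E(K)/\ell$.

Let $\bz\in[K]^d$ and $0\leq b\leq K-1$. A \emph{background of size $b$} for $\bz$ is a tuple $B=(B_1,\ldots,B_d)$ with $B_m\subseteq[K]\setminus\{z_m\}$ and $|B_m|=b$. Define
\begin{gather*}
\Bx(\bz,B)=\prod_m(B_m\cup\{z_m\}),\qquad \Pi(\bz)=\prod_m([K]\setminus\{z_m\}),\\
\phi_b=f\big(\Bx(\bz,B)\mid\Pi(\bz)\big),\qquad \delta_b=2\ell-\phi_b.
\end{gather*}
Suppose that $N\geq3$ and $1\leq i\leq d-1$. Let $M_i(\bz,B)$ consist of the points of $\Bx(\bz,B)$ that agree with $\bz$ in at least one of the first $i$ coordinates and in at least one of the last $d-i$. For backgrounds $B,B'$ of sizes $b\leq b'$, with $B_m\subseteq B'_m$ for all $m$, put
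\begin{gather*}
\chi^i_{b,b'}=f\Big(M_i(\bz,B)\;\Big|\;\big(\Bx(\bz,B')\setminus M_i(\bz,B')\big)\cup\Pi(\bz)\Big),\\
\chi_{b,b'}=\frac1N\Big(2\chi^1_{b,b'}+\sum_{i=1}^{d-1}\chi^i_{b,b'}\Big).
\end{gather*}
By invariance, these numbers depend only on their displayed indices. Note that $\chi_{b,b'}$ is a convex combination of the $\chi^i_{b,b'}$.

The next lemma says that if $\phi_b$ falls short of $2\ell$, then the sets $M_i$ must make up the difference, and that the download pays for these sets many times over.

\begin{Lemma}\label{lem2}
Let $0\leq b\leq b'\leq K-1$.

(a) For $N\geq2$, we have $\ell\geq\delta_0\geq\cdots\geq\delta_{K-1}$ and $E(b+1)-E(b)\leq\delta_b$.

(b) For $N\geq3$, we have $\chi_{b,b'}\geq2\delta_{b'}-\delta_b$.

(c) For $N\geq3$ and $0\leq r\leq K-1-b$,
\[
F(K)-F(b)\geq(K-b)\Big(\phi_b+\sum_{s=1}^r\chi_{b,b+s}\Big).
\]
\end{Lemma}
\begin{IEEEproof}
Take $\bv=(b+1,\ldots,b+1)\in[K]^N$. Let $T$ consist of $[b+1]^N$ and all points that agree with $\bv$ in exactly one coordinate. Put $\bz=(b+1,\ldots,b+1)\in[K]^d$. Then $\pi_nT$ equals $U=[b+1]^d\cup\Pi(\bz)$ for every $n$. Let $U_0=U\setminus\{\bz\}$. For $1\leq i\leq d$, let $U_i$ be the set of points of $U$ that differ from $\bz$ in each of the first $i$ coordinates. With $g(i)=f(U)-f(U_i)$, inequality \eqref{order} reads
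\begin{equation}\label{gsum}
N\ell\leq\sum_{i=0}^dg(i).
\end{equation}

(a) For $b=0$, every $g(i)$ equals $\phi_0$. So $\phi_0\geq\ell$, that is, $\delta_0\leq\ell$. The sequence $\phi_b$ is nondecreasing because $f$ is monotone. Since $[b]^d\subseteq\Pi(\bz)$, we have $F(b+1)-F(b)\geq\phi_b$.

(b) Let $1\leq i\leq d-1$, and let $U'_i$ be the set of points of $U$ that differ from $\bz$ in each of the last $d-i$ coordinates. By invariance, $f(U'_i)=f(U_{d-i})$. Also $U_i\cap U'_i=\Pi(\bz)$ and $U_i\cup U'_i=U\setminus M_i(\bz,B)$, where $B=([b],\ldots,[b])$. Submodularity gives
\[
g(i)+g(d-i)\leq\phi_b+\chi^i_{b,b}.
\]
Further, $g(d)=\phi_b$, and $g(0)\leq\chi^1_{b,b}$ because $\bz\in M_1(\bz,B)$. Add \eqref{gsum} to itself with the terms in reverse order. The result is $2\ell\leq\phi_b+\chi_{b,b}$, so for every $b$,
\begin{equation}\label{diag}
\chi_{b,b}\geq\delta_b.
\end{equation}

Now take any $\bz$ with nested backgrounds $B,B'$ of sizes $b\leq b'$. The set
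\[
V=M_i(\bz,B)\cup\big(\Bx(\bz,B')\setminus M_i(\bz,B')\big)
\]
contains $\Bx(\bz,B)$. Therefore
\[
\chi^i_{b',b'}-\chi^i_{b,b'}=f\big(\Bx(\bz,B')\cup\Pi(\bz)\big)-f\big(V\cup\Pi(\bz)\big)\leq\phi_{b'}-\phi_b=\delta_b-\delta_{b'}.
\]
Averaging over $i$ and applying \eqref{diag} at $b'$ proves (b).

(c) Fix $i$ and let $B=([b],\ldots,[b])$. Regard the symbols $b+1,\ldots,K$ as a cycle of length $K-b$, so that addition on them is cyclic. For such a symbol $j$ and $0\leq s\leq r$, let $\bz^{j,s}$ have $j$ in its first $i$ coordinates and $j+s$ in the others. Since $r<K-b$, these points are distinct.

Start from $[b]^d$ and add sets in rounds $s=0,\ldots,r$. In round $0$, add $\Bx(\bz^{j,0},B)$ for each $j$ in turn. In round $s\geq1$, add $M_i(\bz^{j,s},B)$ for each $j$ in turn. We bound the increase of $f$ at each step.

In round $0$, all earlier points lie in $\Pi(\bz^{j,0})$, so the increase is at least $\phi_b$.

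Consider step $j$ of round $s\geq1$, and write $\bz=\bz^{j,s}$. Define a background of size $b+s$ for $\bz$ by
\[
B'_m=\begin{cases}[b]\cup\{j+1,\ldots,j+s\},&m\leq i,\\ [b]\cup\{j,\ldots,j+s-1\},&m>i.\end{cases}
\]
Every earlier point $\bu$ lies in $\Bx(\bz^{j',s'},B)$ for some $(j',s')\neq(j,s)$ with $s'\leq s$. There are three cases.

(i) If $j'\neq j$ and $j'+s'\neq j+s$, then $\bu\in\Pi(\bz)$.

(ii) If $j'=j$, then $s'<s$. So $\bu\in\Bx(\bz,B')$, and $\bu$ differs from $\bz$ in each of the last $d-i$ coordinates.

(iii) If $j'+s'=j+s$, then $s'<s$ and $j'\in\{j+1,\ldots,j+s\}$. So $\bu\in\Bx(\bz,B')$, and $\bu$ differs from $\bz$ in each of the first $i$ coordinates.

Thus every earlier point lies in $(\Bx(\bz,B')\setminus M_i(\bz,B'))\cup\Pi(\bz)$, and the increase is at least $\chi^i_{b,b+s}$. Each round has $K-b$ steps, and the total increase is at most $F(K)-F(b)$. Averaging over $i$ proves (c).
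\end{IEEEproof}

For $N\geq3$ and $b\leq K-3$, part (b) and part (c) with $r=2$ give
\begin{equation}\label{beta}
E(K)-E(b)\leq(K-b)\beta_b,\qquad\text{where }\beta_b=3\delta_b-2\delta_{b+1}-2\delta_{b+2}.
\end{equation}
Write $x^+=\max\{x,0\}$, and set $\delta_K^+=0$.

\begin{Lemma}\label{lem3}
For $N\geq3$ and $0\leq b\leq K-1$,
\[
E(K)-E(b)\leq4\delta_b^++2\delta_{b+1}^+\leq6\delta_b^+.
\]
\end{Lemma}
\begin{IEEEproof}
The second inequality follows from monotonicity. We prove the first by downward induction on $b$. For $b\geq K-2$, it follows from Lemma~\ref{lem2}(a). Let $b\leq K-3$. If $\beta_b\leq0$, then \eqref{beta} suffices. Otherwise
\[
2\delta_{b+1}^++2\delta_{b+2}^+\leq3\delta_b^+.
\]
This follows from $\beta_b>0$ when $\delta_{b+2}\geq0$, and from $\delta_{b+1}\leq\delta_b$ when $\delta_{b+2}<0$. By Lemma~\ref{lem2}(a) and the induction hypothesis,
\[
E(K)-E(b)\leq\delta_b+4\delta_{b+1}^++2\delta_{b+2}^+\leq4\delta_b^++2\delta_{b+1}^+,
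\]
as required.
\end{IEEEproof}

We now prove the three parts of the theorem.

1) \textbf{The case $N\geq3$:} Lemma~\ref{lem2}(a) gives $E(K)\leq K\ell$, and Lemma~\ref{lem3} with $b=0$ gives $E(K)\leq6\ell$. By \eqref{costs}, this proves (i).

Lemmas~\ref{lem2} and~\ref{lem3} use only monotonicity, submodularity, invariance, and \eqref{order}. The restriction of $f$ to $[k]^d$ inherits these properties. So, for later use,
\begin{equation}\label{allk}
E(k)\leq\min\{k,6\}\,\ell\qquad\text{for }N\geq3\text{ and }1\leq k\leq K.
\end{equation}

2) \textbf{The case $N=3$:} Here $M_1(\bz,B)=\{\bz\}$ for every $B$. So $\phi_0=\chi_{0,0}$, and $\chi_{0,s}=\chi_{s,s}\geq\delta_s$ by \eqref{diag}. Lemma~\ref{lem2}(c) with $b=0$ and $r=K-1$, followed by Lemma~\ref{lem2}(a), gives
\[
F(K)\geq K\sum_{s=0}^{K-1}\delta_s\geq KE(K)=K\big(2K\ell-F(K)\big).
\]
Hence $F(K)\geq\frac{2K^2}{K+1}\ell$, which proves (ii).

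3) \textbf{The case $N=2$:} The rate $\frac1{K+1}$ was achieved in Section~\ref{pf1}. For the converse, given $\bv$, choose $\bv'\neq\bv$ with $v'_1=v_1$. Privacy, and data secrecy for the user $\bv'$, give
\[
I(W^{\bv};A_1^{\bv}\mid\cP)=I(W^{\bv};A_1^{\bv}\mid Q_1^{\bv})=I(W^{\bv};A_1^{\bv'}\mid Q_1^{\bv'})=0.
\]
By correctness, and by conditioning as in \eqref{chain},
\[
L=I(W^{\bv};A_2^{\bv}\mid A_1^{\bv},\cP)\leq H(A_2^{\bv})-h_{2,v_2}(\{\bu:u_1\neq v_1\}).
\]
Add the same inequality with the servers exchanged, and average over $\bv$. This gives $D\geq2L+2F(K-1)$. By Lemma~\ref{lem2}(a), $F(K-1)\geq(K-1)L/2$. So $D\geq(K+1)L$, which proves (iii).

\subsection{Proof of Theorem \ref{th3}}\label{pf3}
The upper bound on $1/C$ is Theorem~\ref{th1}. For the lower bound, we keep the notation of Section~\ref{pf2} and show that
\begin{equation}\label{goal}
E(K)\leq\Big(1+\frac3d\Big)\ell+O\Big(\frac{N^4\ell\log K}K\Big).
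\end{equation}
All implied constants are absolute. We may assume that $E(K)\geq0$, that is, $F(K)\leq2K\ell$. Let $\tau=\lceil\log_{4/3}K\rceil$. We may also assume that $2\tau\leq K/2$, since \eqref{allk} covers the finitely many other values of $K$.

\textbf{Step 1: Reduction to a small grid.} We claim that some $b\leq2\tau$ satisfies
\begin{equation}\label{tail}
E(K)-E(b)\leq6\ell/K.
\end{equation}
If $\beta_b\leq0$ for some $b\in\{0,2,\ldots,2\tau-2\}$, this follows from \eqref{beta}. Otherwise, $4\delta_{b+2}\leq2\delta_{b+1}+2\delta_{b+2}<3\delta_b$ for all these $b$. Then $\delta_{2\tau}\leq(3/4)^\tau\ell\leq\ell/K$, and Lemma~\ref{lem3} gives \eqref{tail} with $b=2\tau$. Fix such a $b$. If $b=0$, then \eqref{goal} already holds, so assume that $b\geq1$.

\textbf{Step 2: A scale at which $f$ grows almost linearly.} By \eqref{allk}, $E(\lceil K/2\rceil)-E(K)\leq6\ell$. So there is a $k$ with $\lceil K/2\rceil<k\leq K$ and
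\begin{equation}\label{goodk}
F(k)-F(k-1)\leq2\ell+\frac{6\ell}{\lfloor K/2\rfloor}.
\end{equation}
For $0\leq i\leq d$, put $P_i=[k-1]^i\times[k]^{d-i}$ and $G(i)=F(k)-f(P_i)$.

Let $1\leq i\leq d-1$, and partition $P_{i-1}$ into $k^2$ parts according to coordinates $i$ and $i+1$. By invariance, the value of one part given all the other parts is the same for every part. By submodularity, these $k^2$ values add up to at most $f(P_{i-1})\leq2K\ell$. So each is at most $8\ell/K$.

The sets $P_{i-1}\cap\{u_i\neq k\}$ and $P_{i-1}\cap\{u_{i+1}\neq k\}$ both have value $f(P_i)$. Their intersection is $P_{i+1}$, and their union omits exactly one part. Hence
\[
2f(P_i)\geq f(P_{i+1})+f(P_{i-1})-8\ell/K.
\]
It follows that $G(i)+4\ell i^2/K$ is convex in $i$. Since $G(0)=0$ and $G(d)$ is bounded by \eqref{goodk}, we get $G(i)\leq2\ell i/d+O(N^2\ell/K)$. As $\sum_{i=1}^d2\ell i/d=L$, this yields
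\begin{equation}\label{theta}
\theta:=L-\sum_{i=2}^dG(i)\geq\frac{2\ell}d-O\Big(\frac{N^3\ell}K\Big).
\end{equation}

\textbf{Step 3: Isolating two servers.} For $S\subseteq[k]^{d-1}$, let $\rho(S)=f(\{k\}\times S\mid P_1)$. Given $\mathbf{s}\in S$, apply \eqref{order} to
\[
\bv=(k,k,\mathbf{s}),\qquad T=\{\bu\in[k]^N:(u_1,u_2)\neq(k,k)\}\cup\big(\{(k,k)\}\times S\big).
\]
Both $\pi_1T$ and $\pi_2T$ equal $P_1\cup(\{k\}\times S)$. The term for $n=1$ is $\rho(S)-\rho(S\setminus\{\mathbf{s}\})$. The term for $n=2$ is $\rho(S)$, because $\pi_2T^{(2)}=P_1$. For $n\geq3$, we have $\pi_nT\subseteq[k]^d$, and $\pi_nT^{(n)}$ is the image of $P_{n-1}$ under a symmetry. So that term is at most $G(n-1)$. Therefore
\[
2\rho(S)\geq\theta+\rho(S\setminus\{\mathbf{s}\}).
\]
Since $\rho(\emptyset)=0$, induction on $|S|$ gives
\begin{equation}\label{halving}
\rho(S)\geq\big(1-2^{-|S|}\big)\theta.
\end{equation}

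\textbf{Step 4: Building the small grid.} By Lemma~\ref{lem2}(a), $F(1)\geq\ell$. Grow $[1]^d$ into $[b]^d$ in $d(b-1)$ steps. In round $a=1,\ldots,b-1$, enlarge the sides $m=1,\ldots,d$ in turn from $[a]$ to $[a+1]$. With coordinate $m$ written first, a step adds $\{a+1\}\times S$ to $[a]\times S$, where
\[
S\subseteq[k]^{d-1},\qquad |S|=(a+1)^{m-1}a^{d-m}.
\]
Here $a+1\leq b\leq k$. Exchanging the symbols $a+1$ and $k$ in that coordinate shows that the step increases $f$ by at least $\rho(S)$.

The sizes $|S|$ increase strictly within a round, and the last size of a round equals the first size of the next. Since $d\geq2$, the size $1$ occurs at most once and every other size at most twice. So the sum of $2^{-|S|}$ over all steps is at most $3/2$. By \eqref{theta} and \eqref{halving},
\[
F(b)\geq\ell+\Big(d(b-1)-\frac32\Big)\frac{2\ell}d-O\Big(\frac{bN^4\ell}K\Big).
\]
Equivalently, $E(b)\leq(1+3/d)\ell+O(bN^4\ell/K)$. Since $b=O(\log K)$, adding \eqref{tail} gives \eqref{goal}. The theorem now follows from \eqref{costs}.

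\subsection{Proof of Theorem \ref{th4}}\label{pf4}
By \eqref{costs}, and by \eqref{allk} with $k=K-1$,
\[
H(\cC)\geq NF(K-1)\geq\big(2(K-1)-\min\{K-1,6\}\big)L=\max\{K-1,\,2K-8\}\,L.
\]

\end{document}
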